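# Metric-Based Model Selection with Approximation Ratio One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schuurmans and Southey showed that a triangle inequality test on unlabeled data selects a hypothesis within a factor 3 of the best one, provided that it does not under-fit and that the best hypothesis has an optimistic training error. We remove both provisos and reduce the factor to 1, plus a vanishing remainder, for regression with bounded labels and any family of fitting rules that are affine in the labels. The hypotheses are trained on all $t$ examples and may interpolate, be unstable, or make unbounded predictions. The input distribution is arbitrary. For $K$ rules and noise variance bounded below, the remainder is $O(\log t\,\sqrt{\log(Kt)/t})$, which is optimal up to logarithmic factors in $t$. The same bound holds for the distance to the regression function, giving a fast rate for excess squared error. The procedure is not computationally efficient.

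**Keywords:** model selection, unlabeled examples, oracle inequalities

## 1. Introduction

A learner given training pairs $\langle x_1,y_1\rangle,\dots,\langle x_t,y_t\rangle$ can usually fit many hypotheses $h_0,h_1,\dots$, and must decide which will predict best. Training error is a poor guide. In polynomial regression, for example, the fit with the smallest training error may be enormous between the training points.

The usual remedies are *complexity penalization* and *hold-out testing*. Guarantees for penalization rely on assumptions that tie behavior on the training set to behavior off it. Hold-out testing evaluates hypotheses trained on part of the data, and these may be very different from the hypotheses trained on all of it.

Schuurmans and Southey (2002) proposed a third, *metric-based* remedy, which measures distances between hypotheses on unlabeled data. Write $d(h,\mathrm P_{Y|X})$ for the true error of $h$, and let $h_m$ be the best hypothesis in the sequence. Their Proposition 1 states that the choice $h_\ell$ of their procedure TRI satisfies

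$$d(h_\ell,\mathrm P_{Y|X})\le 3\,d(h_m,\mathrm P_{Y|X})\tag{1}$$

if (i) $m\le\ell$ and (ii) the training error of $h_m$ is at most its true error. The learner can check neither condition. On two of the four problems in their Table 6, condition (i) held in only 10% and 4% of trials.

In this paper we give a procedure that needs neither condition. Suppose labels are bounded by $B$ and have conditional variance at least $\sigma^2$. For any $K$ fitting rules that are affine in the labels, least squares included, it achieves with probability $1-\delta$

$$d(h_\ell,\mathrm P_{Y|X})\le\left(1+C\,\frac{B^2}{\sigma^2}\log(2t)\sqrt{\frac{\log(Kt/\delta)}{t}}\right)d(h_m,\mathrm P_{Y|X}).\tag{2}$$

Like (1), this statement assumes ample unlabeled data. It follows from our main result, Proposition 5, which needs only $t$ unlabeled points when errors are measured on those points. That result also allows unequal weights on the rules and covers noise-free labels at a slower rate.

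Section 2 describes the setting. Section 3 shows how to compare two hypotheses using the labels that trained them, and Section 4 turns these comparisons into a selection procedure. Section 5 shows that the rate in (2) is nearly optimal, and that no such result holds for unrestricted fitting rules.

## 2. Metric structure of regression

Examples are drawn independently from a distribution $\mathrm P_{XY}$ with $|y|\le B$, where $B$ is known. Put

$$f(x)=\mathbb E[y\mid x],\qquad \sigma^2=\operatorname{ess\,inf}_x\operatorname{Var}(y\mid x).$$

The learner does not know $\sigma$, which may be zero. The true distances are

$$d(g,h)^2=\mathbb E(g(x)-h(x))^2,\qquad d(h,\mathrm P_{Y|X})^2=d(h,f)^2+\mathbb E\operatorname{Var}(y\mid x).$$

We have $t\ge4$ labeled examples and $r\ge t$ independent unlabeled examples $x'_1,\dots,x'_r$. We identify a function with its values on the unlabeled examples and set

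$$\langle g,h\rangle=\frac1r\sum_{j=1}^r g(x'_j)h(x'_j),\qquad \|h\|^2=\langle h,h\rangle .$$

The error on these examples is given by $d_r(h,\mathrm P_{Y|X})^2=\|h-f\|^2+\frac1r\sum_j\operatorname{Var}(y\mid x'_j)$. For $v\ge0$ the map $z\mapsto\sqrt{z^2+v}$ is increasing and 1-Lipschitz on $[0,\infty)$. Hence, for $\varepsilon\ge0$,

$$\|g-f\|\le\|h-f\|+\varepsilon\quad\Longrightarrow\quad d_r(g,\mathrm P_{Y|X})\le d_r(h,\mathrm P_{Y|X})+\varepsilon,\tag{3}$$

and likewise for the true distances. It therefore suffices to control distances to $f$.

A fitting rule is *affine* if it returns

$$h(x)=b(x)+\sum_{i=1}^t M_i(x)\,y_i,$$

where $b(x)$ and $M_i(x)$ are arbitrary known measurable functions of $x$ and the training inputs. We abbreviate this as $h=b+My$. Examples include least squares over any linear class (taking minimum-norm coefficients in case of ties), kernel ridge regression, radial basis function interpolation, and nearest neighbor averaging.

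Below, $|\cdot|$ and the dot product refer to ordinary Euclidean geometry, and $C$ denotes an absolute constant that may change between occurrences. Bases and ties are resolved by fixed measurable conventions.

## 3. Estimating correlations with the target

For two hypotheses,

$$\|h_j-f\|^2-\|h_k-f\|^2=\|h_j\|^2-\|h_k\|^2-2\langle h_j-h_k,f\rangle.\tag{4}$$

Only the last term is unknown. The difficulty is that $h_j-h_k$ depends on both the inputs and the labels from which this term must be estimated. We treat the two kinds of dependence in turn.

### 3.1. Dependence on the inputs

We will show that arbitrary dependence on the inputs costs only a logarithmic factor, provided the labels are suitably reweighted. The first step is that an average of sign vectors with low information content cannot vanish on a random sample unless it is small overall. The proof adapts the margin argument of Schapire et al. (1998), in the PAC-Bayesian form of Langford, Seeger, and Megiddo (2001). Related bounds appear in Srebro, Sridharan, and Tewari (2010).

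**Proposition 1.** *Let $\nu$ be a distribution on $\{-1,1\}^N$, let $S$ be a uniformly random subset of $\{1,\dots,N\}$ of size $s\ge2$, and let $z\ge1$. With probability at least $1-se^{-z}$, every distribution $\nu'$ on $\{-1,1\}^N$ whose mean vector $\mu$ vanishes on $S$ satisfies*

$$\frac{|\mu|^2}{N}\le C\,\frac{\mathrm{KL}(\nu'\|\nu)\log^2(2s)+z}{s}.$$

**Proof:** Independent uniform indices $i_1,\dots,i_s$ can be enlarged at random to a uniform subset of size $s$. So it suffices to consider means that vanish at $i_1,\dots,i_s$.

Fix $0<\gamma\le1/2$ and put $n=\lceil8\gamma^{-2}\log(2s)\rceil$. For a list $Y$ of $n$ sign vectors, let $A(Y)$ be the set of coordinates at which their average exceeds $\gamma/2$ in absolute value. Put $\alpha(Y)=\#A(Y)/N$ and

$$F(Y)=\tfrac12 s\,\alpha(Y)-\#\{j:i_j\in A(Y)\}.$$

For fixed $Y$, the expectation of $e^F$ over the indices is $e^{s\alpha/2}(1-(1-e^{-1})\alpha)^s\le1$. By Markov's inequality, $\mathbb E_{\nu^n}e^F\le e^z$ except with probability $e^{-z}$. When this holds, the variational formula for relative entropy gives, for all $\nu'$,

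$$\mathbb E_{(\nu')^n}F\le n\,\mathrm{KL}(\nu'\|\nu)+z .$$

Under $(\nu')^n$, Hoeffding's inequality shows that the average in coordinate $i$ differs from $\mu_i$ by at least $\gamma/2$ with probability at most $2e^{-n\gamma^2/8}\le1/s$. So each $i_j$ lies in $A(Y)$ with probability at most $1/s$, while each $i$ with $|\mu_i|>\gamma$ does so with probability at least $1/2$. Therefore

$$\frac{\#\{i:|\mu_i|>\gamma\}}N\le\frac{4\,(n\,\mathrm{KL}(\nu'\|\nu)+z+1)}s .$$

Apply this with $\gamma=2^{-a}$ for $1\le a\le\lceil\log_4s\rceil$. These are at most $s$ values, and

$$\mu_i^2\le\frac1s+\sum_a4^{1-a}\,1_{(|\mu_i|>2^{-a})}.$$

Averaging over $i$ and using $n\gamma^2\le9\log(2s)$ completes the proof. □

By duality, this lets us estimate a linear functional that depends in any way on which indices were sampled. We choose the weights by an $L_p$ version of the minimax criterion of Chen, Valiant, and Valiant (2020).

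**Proposition 2.** *Let $\omega$ be uniform on a finite set. Suppose $S_\omega$ is a uniformly distributed subset of $\{1,\dots,N\}$ of size $s\ge2$, and $v_\omega\in\mathbb R^N$ satisfies $|v_\omega|\le1$. For every $p\ge2$ there are vectors $c_\omega$ supported on $S_\omega$ such that*

$$\max_{y\in[-1,1]^N}\big(\mathbb E_\omega|(v_\omega-c_\omega)\cdot y|^p\big)^{1/p}\le C\log(2s)\sqrt{pN/s}.\tag{5}$$

**Proof:** The left side is a norm of the family $(v_\omega-c_\omega)$, so its minimum over $c$ is attained. The expectation is convex and even in $y$. Hence the $p$th power of the left side is the maximum of

$$\Phi(c,\nu)=\mathbb E_{y\sim\nu}\mathbb E_\omega|(v_\omega-c_\omega)\cdot y|^p$$

over distributions $\nu$ on $\{-1,1\}^N$ that are invariant under $y\mapsto-y$. These form a compact convex set, and $\Phi$ is continuous, convex in $c$ and linear in $\nu$. By the minimax theorem (Sion, 1958), it suffices to bound $\inf_c\Phi(c,\nu)$ for each fixed $\nu$.

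This infimum can be taken separately for each $\omega$. Let $1/p+1/q=1$. By $L_p$ duality,

$$\inf_{c_\omega}\|(v_\omega-c_\omega)\cdot y\|_{L_p(\nu)}=\max_\mu\ v_\omega\cdot\mu,$$

where $\mu$ ranges over the vectors $\mathbb E_\nu[\xi(y)y]$ with $\|\xi\|_{L_q(\nu)}\le1$ that vanish on $S_\omega$.

Take such a $\mu\ne0$ and put $a=\mathbb E_\nu|\xi|\in(0,1]$. Let $\xi_+,\xi_-$ be the positive and negative parts of $\xi$. By the symmetry of $\nu$, the function $g(y)=(\xi_+(y)+\xi_-(-y))/a$ is the $\nu$-density of a distribution $\nu'$ with mean $\mu/a$, and $\|g\|_{L_q(\nu)}\le2/a$. Jensen's inequality gives

$$\mathrm{KL}(\nu'\|\nu)\le\frac1{q-1}\log\mathbb E_\nu g^q\le p\log(2/a).$$

Apply Proposition 1 with $z=(p+1)\log s$, and note that $a^2\log(2/a)\le1$. Except with probability $s^{-p}$ over $\omega$, every admissible $\mu$ satisfies $|\mu|^2\le CpN\log^2(2s)/s$. In all cases $|\mu|^2\le N$. Thus

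$$\inf_c\Phi(c,\nu)\le\big(CpN\log^2(2s)/s\big)^{p/2}+N^{p/2}s^{-p},$$

which implies (5). □

Unlabeled data make these weights computable, because they show what the functional would have been had other inputs been sampled. For $J\subseteq\{1,\dots,t\}$, define a *$J$-query* to be a vector $v\in\mathbb R^r$ given by a known measurable function of all $t+r$ inputs and of the training labels outside $J$.

**Proposition 3.** *There is an absolute constant $C_0$ with the following property. If $\#J=s\ge2$, $p\ge2$ and $v$ is a $J$-query, then there is a statistic $T(v)$ of the observed data such that*

$$|T(v)-\langle v,f\rangle|\le Z\,\|v\|,\qquad\text{where }(\mathbb EZ^p)^{1/p}\le C_0B\log(2t)\sqrt{p/s}.$$

**Proof:** We may divide $v$ by its norm when that is nonzero and rescale the estimate afterwards. So assume $\|v\|\le1$.

For the analysis, give each $x'_j$ a hidden label $y'_j$ drawn from $\mathrm P_{Y|x'_j}$. Pool these $r$ examples with the $s$ examples in $J$. Put $N=s+r$, and let $\mathbf y\in[-B,B]^N$ be the labels of the pool.

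For each permutation $\omega$ of the pool, evaluate the query on the rearranged data, leaving the examples outside the pool in place. Let $S_\omega$ consist of the pool members that land in $J$. Define $v_\omega\in\mathbb R^N$ to be zero on $S_\omega$, and to assign to the member landing in unlabeled position $j$ the $j$th value of the query divided by $\sqrt r$. Then $|v_\omega|\le1$, and no $v_\omega$ depends on $\mathbf y$.

Among the minimizers of the left side of (5), take the unique family $(c_\omega)$ of least Euclidean norm. It is measurable, being the limit of the continuous solutions obtained by adding a vanishing quadratic penalty. Set $T(v)=c_{\mathrm{id}}\cdot\mathbf y/\sqrt r$. This uses only observed labels.

Rearranging the pool in advance merely relabels the optimization problem. By uniqueness, the error $T(v)-\langle v,y'\rangle$ on the data rearranged by $\omega$ equals $(c_\omega-v_\omega)\cdot\mathbf y/\sqrt r$. Every rearrangement has the same distribution as the original data. Averaging over $\omega$ and using (5) with $N\le2r$ gives

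$$\big(\mathbb E|T(v)-\langle v,y'\rangle|^p\big)^{1/p}\le CB\log(2t)\sqrt{p/s}.$$

Finally, given the observed data, the variables $y'_j-f(x'_j)$ are independent and centered. By Hoeffding's inequality, $\langle v,y'-f\rangle$ has $L_p$ norm at most $CB\sqrt{p/r}\le CB\sqrt{p/s}$. □

### 3.2. Dependence on the labels

An affine fit is a sum of two queries, one for each half of the labels. Unfortunately, the two summands may be huge and nearly cancel. Noise limits this cancellation: a rule that is very sensitive to the labels in many directions must itself produce a large fit. The few remaining directions depend only on the inputs, so they can be handled separately.

Put $\beta=eC_0B\log(2t)/\sqrt t$ and $\Gamma=\min\{B/\sigma,\ t^{1/4}\}$, with $B/0=\infty$. Note that $\Gamma\ge1$.

**Proposition 4.** *Let $u=b+My$ be an affine fit and let $p\ge2$. There are statistics $T$ and $W$, defined without knowledge of $\sigma$, such that with probability at least $1-4te^{-p}$,*

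$$|T-\langle u,f\rangle|\le W\le C\beta\,\Gamma\sqrt p\,\|u\| .$$

*Moreover, $W=0$ whenever $u=0$.*

**Proof:** We construct $t+1$ estimates, each with an observable error bound, and keep the one whose bound is smallest. We repeatedly use Markov's inequality in the form $\Pr(Z>e\|Z\|_{L_p})\le e^{-p}$.

*Step 1: Subspaces determined by the inputs.* Let $A\subseteq\mathbb R^r$ be such a subspace, of dimension at most $n$, with orthogonal projection $P_A$. Take an orthonormal basis, pad it with zeros to $e_1,\dots,e_n$, and write $E\theta=\sum_i\theta_ie_i$.

Fix a $1/2$-net of the unit sphere in $\mathbb R^n$ with at most $5^n\le e^{2n}$ points. For each net point $\theta$, the vector $E\theta$ is a $\{1,\dots,t\}$-query. Apply Proposition 3 with exponent $p+2n$. Except with probability $e^{-p}$, all the resulting estimates have error at most $\beta\sqrt{p+2n}$.

Now $P_Au=E\alpha$ for some $\alpha$ with $|\alpha|\le\|u\|$. Successive approximation gives $\alpha=\sum_{a\ge0}\tau_a\theta^{(a)}$ with net points $\theta^{(a)}$ and $0\le\tau_a\le2^{-a}|\alpha|$. Thus $\sum_a\tau_aT(E\theta^{(a)})$ estimates $\langle P_Au,f\rangle$ to within

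$$2\beta\sqrt{p+2n}\,\|u\|.\tag{6}$$

*Step 2: An estimate that needs no noise.* Let $s=\lfloor\sqrt t\rfloor$ and $A=\operatorname{span}(b,M_1,\dots,M_s)$. Then $u-P_Au$ is a $\{1,\dots,s\}$-query of norm at most $\|u\|$. Add its estimate to the estimate from Step 1. Except with probability $2e^{-p}$, the total error is at most

$$W_0=\beta\Big(2\sqrt{p+2s+2}+\sqrt{pt/s}\Big)\|u\|\le C\beta\,t^{1/4}\sqrt p\,\|u\|.$$

*Step 3: Estimates that split the labels.* View $M$ as a map from $(\mathbb R^t,|\cdot|)$ to $(\mathbb R^r,\|\cdot\|)$, with singular values $\lambda_1\ge\dots\ge\lambda_t$. For $1\le n\le t$, let $A$ be spanned by $b$ and the first $n$ left singular vectors. Put $R=M-P_AM$, and let $\Lambda_n$ be its Hilbert–Schmidt norm. Then

$$u-P_Au=Ry,\qquad \Lambda_n^2\le\sum_{i>n}\lambda_i^2 .$$

Choose a random set $I$ by independently taking one index from each pair $\{1,2\},\{3,4\},\dots$, and including an unpaired last index with probability $1/2$. Then $w_I=\sum_{i\in I}R_iy_i$ is an $I^c$-query, and $\#I^c\ge\max\{2,t/3\}$. Also

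$$2w_I=Ry+\sum_a\pm(R_{2a-1}y_{2a-1}-R_{2a}y_{2a})$$

with independent fair signs, where a term with index $t+1$ is zero. Hence

$$2\mathbb E_Iw_I=Ry,\qquad 4\mathbb E_I\|w_I\|^2\le\|u\|^2+2B^2\Lambda_n^2.$$

Estimate $\langle Ry,f\rangle$ by the finite average $2\mathbb E_IT(w_I)$. By Cauchy–Schwarz, its error is at most $(\mathbb E_IZ_I^2)^{1/2}(4\mathbb E_I\|w_I\|^2)^{1/2}$, where $Z_I$ comes from Proposition 3. Since $p\ge2$, the first factor has $L_p$ norm at most $\max_I\|Z_I\|_{L_p}$. It is therefore at most $\beta\sqrt{3p}$ except with probability $e^{-p}$. Combining this with (6), we obtain an estimate of $\langle u,f\rangle$ whose error, except with probability $2e^{-p}$, is at most

$$W_n=\beta\Big(2\sqrt{p+2n+2}\,\|u\|+\sqrt{3p\,(\|u\|^2+2B^2\Lambda_n^2)}\Big).$$

*Step 4: The effect of noise.* Suppose $\sigma>0$ and take $n=\min\{t,\lceil576\,pB^2/\sigma^2\rceil\}$. We claim that $\Lambda_n\le2\|u\|/\sigma$ except with probability $4e^{-p}$.

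Condition on all inputs. If $n=t$ or $\lambda_n=0$, then $\Lambda_n=0$. Otherwise let $G$ multiply the $i$th left singular vector by $\lambda_n/\lambda_i$ for $i\le n$, and act as the identity on their orthogonal complement. Then $G$ is a contraction, and $GM$ has operator norm $\lambda_n$. Its Hilbert–Schmidt norm $D$ satisfies

$$D^2=n\lambda_n^2+\sum_{i>n}\lambda_i^2\ge\max\{n\lambda_n^2,\Lambda_n^2\}.$$

The function $F(y)=\|Gb+GMy\|$ is convex and $\lambda_n$-Lipschitz. The labels are conditionally independent, so $\mathbb EF^2\ge\sigma^2D^2$.

Talagrand's inequality (Talagrand, 1996, Theorem 6.6) states that a convex $\lambda$-Lipschitz function of independent variables in $[-B,B]$ deviates from its median by $z$ or more with probability at most $4\exp(-z^2/(16B^2\lambda^2))$. Integrating this tail shows that the median of $F$ is at least $(\mathbb EF^2)^{1/2}-8B\lambda_n$. Thus, except with probability $4e^{-p}$,

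$$\|u\|\ge F\ge\sigma D-8B\lambda_n-4B\lambda_n\sqrt p\ge\big(\sigma-12B\sqrt{p/n}\big)D\ge\sigma\Lambda_n/2 .$$

This proves the claim. Since $\sigma\le B$, it gives $W_n\le C\beta(B/\sigma)\sqrt p\,\|u\|$.

Finally, let $W=\min_{0\le n\le t}W_n$ and let $T$ be the corresponding estimate. The failure probabilities total at most $(2t+6)e^{-p}\le4te^{-p}$. □

## 4. Model selection

### 4.1. Strategy 1: The triangle test

TRI selects the last hypothesis whose distance to each predecessor is at most the sum of their two training errors. No better analysis of this test could give (2).

To see why, let $X=\{0,1\}$ with $\mathrm P_X(1)=t^{-2}$, and let the labels be independent fair signs. Take $H_0=\{0\}$ and $H_1=\operatorname{span}(\phi)$, where $\phi(0)=1$ and $\phi(1)=t^{3/2}$. With probability tending to one, all training inputs are $0$ and the least squares fit is $h_1=\bar y\phi$. Both training errors tend to $1$, and $d(h_0,h_1)^2$ converges in distribution to $\chi_1^2$.

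Since $d(h_1,\mathrm P_{Y|X})^2=1+d(h_0,h_1)^2$, TRI has approximation ratio above 2 with limiting probability $\Pr(3<\chi^2_1<4)>0$. This happens even though (i) and (ii) both hold.

### 4.2. Strategy 2: Reweighted comparisons

The error in Proposition 4 is proportional to the distance between the hypotheses being compared. Two good hypotheses are close to each other, so they are compared very accurately. The following procedure exploits this. Its use of pairwise tests follows the general approach of Birgé (2006).

> **Procedure REW**
>
> - Take affine rules $h_0,\dots,h_{K-1}$, fixed weights $\pi_k>0$ with $\sum_k\pi_k\le1$, and $\delta\in(0,1)$. Put $L_k=\log(t/(\pi_k\delta))$.
> - For $j\ne k$, obtain $T_{jk}$ and $W_{jk}$ from Proposition 4 with $u=h_j-h_k$ and $p=L_j+L_k$. Set $U_{jk}=\|h_j\|^2-\|h_k\|^2-2T_{jk}+2W_{jk}$ and $U_{jj}=0$.
> - Let $\kappa\ge\beta$ be the least number such that $2W_{jk}\le\kappa(\sqrt{L_j}+\sqrt{L_k})\|h_j-h_k\|$ for all $j\ne k$. Put $\eta_k=\kappa\sqrt{L_k}$.
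> - Choose the hypothesis $h_\ell$ that minimizes $Q(\ell)=\max_k\,(U_{\ell k}/\eta_k-8\eta_k)$.

REW guards against over-fitting and under-fitting at the same time.

**Proposition 5 (main result).** *For every distribution with $|y|\le B$, every finite family of affine rules, and all $r\ge t\ge4$, the hypothesis selected by REW satisfies, with probability at least $1-\delta$ and simultaneously for all $k$,*

$$\|h_\ell-f\|\le\|h_k-f\|+\varepsilon_k,\qquad d_r(h_\ell,\mathrm P_{Y|X})\le d_r(h_k,\mathrm P_{Y|X})+\varepsilon_k,\tag{7}$$

*where*

$$\varepsilon_k=CB\min\Big\{\frac B\sigma,\ t^{1/4}\Big\}\log(2t)\sqrt{\frac{\log(t/(\pi_k\delta))}{t}}.$$

**Proof:** The conclusion of Proposition 4 holds for all pairs except with probability $\sum_{j,k}4t\,\pi_j\pi_k\delta^2/t^2\le\delta$. Assume that it does. Then $\kappa\le C\beta\Gamma$.

Write $\rho_k=\|h_k-f\|$. By (4) and the triangle inequality $\|h_j-h_k\|\le\rho_j+\rho_k$,

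$$\rho_j^2-\rho_k^2\le U_{jk}\le(\rho_j+\rho_k)(\rho_j-\rho_k+2\eta_j+2\eta_k).\tag{8}$$

Let $j$ minimize $\rho_j+2\eta_j$, and call the minimum $a$. For every $k$,

$$U_{jk}\le(\rho_j+\rho_k)(a+2\eta_k-\rho_k).$$

The second factor is at most $4\eta_k$. If it is positive, then $\rho_k<a+2\eta_k$, so the first factor is at most $2a+2\eta_k$. In either case $U_{jk}\le8\eta_k(a+\eta_k)$. Hence $Q(\ell)\le Q(j)\le8a$.

For every $k$ we now have

$$\rho_\ell^2-\rho_k^2\le U_{\ell k}\le8\eta_k(a+\eta_k)\le8\eta_k\rho_k+24\eta_k^2.$$

Thus $\rho_\ell\le\rho_k+5\eta_k$, and $5\eta_k\le\varepsilon_k$ for a suitable absolute constant. The second inequality in (7) follows from (3). □

Squaring the first inequality in (7) gives, for every $\alpha>0$,

$$\|h_\ell-f\|^2\le\min_k\big\{(1+\alpha)\|h_k-f\|^2+(1+1/\alpha)\varepsilon_k^2\big\}.\tag{9}$$

For fixed $B/\sigma$, the remainder has order $L_k\log^2(t)/t$. Estimating each squared error separately to the usual accuracy $t^{-1/2}$ would not give this fast rate.

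With equal weights, one can also make sure of doing no worse than TRI. Let $h_j$ be TRI's choice, and return $h_\ell$ if $U_{\ell j}\le0$ and $h_j$ otherwise. By (8), the returned hypothesis is at least as good as $h_j$. In the second case (8) also gives $\rho_j\le\rho_\ell+4\eta_j$, so (7) holds with $2\varepsilon_k$. Both statements hold on the event used in the proof.

### 4.3. From unlabeled data to the true metric

The guarantee (1) assumes unlimited unlabeled data. Under the same idealization, Proposition 5 controls the true error.

**Proposition 6.** *Suppose each $h_k$ is almost surely square integrable under $\mathrm P_X$. For all sufficiently large $r$, with probability at least $1-2\delta$ and for all $k$,*

$$d(h_\ell,f)\le d(h_k,f)+2\varepsilon_k,\qquad d(h_\ell,\mathrm P_{Y|X})\le d(h_k,\mathrm P_{Y|X})+2\varepsilon_k.$$

**Proof:** Given the labeled sample, the law of large numbers gives $\|h_k-f\|\to d(h_k,f)$ almost surely as $r\to\infty$. The numbers $\varepsilon_k$ do not depend on $r$. So for large $r$, with probability at least $1-\delta$, all $K$ discrepancies are at most $\min_k\varepsilon_k/2$. Now apply Proposition 5 and the true-distance version of (3). □

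The required $r$ depends on the distribution and the rules, as well as on $t$ and $\delta$. Taking $\pi_k=1/K$, halving $\delta$, and using $d(h_m,\mathrm P_{Y|X})\ge\sigma$ yields (2).

### 4.4. Examples: Polynomial regression and subset selection

For least squares polynomials of degrees $0,\dots,t-1$, with $B/\sigma$ and $\delta$ fixed, (2) gives approximation ratio $1+O(t^{-1/2}\log^{3/2}t)$. The interpolating polynomial is included. Schuurmans and Southey had to exclude it, because their second procedure, ADJ, cannot penalize zero training error.

The weights also allow exponentially large families. Given $D$ features, assign the least squares fit on a subset $S$ of size $k$ the weight $2^{-k-1}/\binom Dk$. Then (9) holds against all subsets at once, with

$$\varepsilon_S^2=O\!\left(\frac{\log^2t}{t}\Big(k\log\frac{eD}k+\log\frac t\delta\Big)\right)$$

for fixed $B/\sigma$. No eigenvalue or moment condition on the features is needed.

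Gaussian noise is covered by truncation. Suppose $|f|\le F$ and the noise is $N(0,\sigma^2)$. Conditioning it to have magnitude at most $\sigma\sqrt{2\log(2t/\delta)}$ preserves $f$ and leaves variance at least $\sigma^2/4$. It changes the law of the observed data by at most $\delta$ in total variation. Thus (7) holds with probability $1-2\delta$ when $B=F+\sigma\sqrt{2\log(2t/\delta)}$.

## 5. Lower bounds

Both results in this section allow the selection procedure to be randomized and to know $\mathrm P_X$ exactly. The first is a standard argument from aggregation theory (Tsybakov, 2003). It shows that, for fixed $B/\sigma$ and $\delta$ and for $t\le K\le e^t$, our rate is optimal up to one factor of $\log t$.

**Proposition 7.** *For $4\le K\le e^t$ there are $K$ affine rules such that, for every selection procedure, some distribution with $B=1$ and $\sigma^2\ge3/4$ gives*

$$d(h_\ell,\mathrm P_{Y|X})\ge\min_kd(h_k,\mathrm P_{Y|X})+\tfrac16\sqrt{(\log K)/t}$$

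*with probability at least $1/4$.*

**Proof:** Let $x$ be uniform on $\{-1,1\}^K$, and let $h_k(x)=x^{(k)}/2$ be half its $k$th coordinate. Under distribution $j$, let $y=\pm1$ have conditional mean $\theta x^{(j)}$, where $\theta^2=(\log K)/(4t)$. Then $d(h_k,\mathrm P_{Y|X})^2=5/4-\theta\,1_{(k=j)}$, so a wrong choice costs at least $\theta/3$.

Each sample distribution has relative entropy at most $t\theta^2$ from the one with fair labels. By Fano's inequality, for some $j$ the probability of a wrong choice is at least $1-(t\theta^2+\log2)/\log K\ge1/4$. □

The bound (1) applies to arbitrary nested classes, whereas ours requires affine rules. Some restriction on the rules is unavoidable, even with noise. The following construction uses the secret sharing scheme of Shamir (1979).

**Proposition 8.** *For every $t\ge4$ there are two fitting rules such that, for every selection procedure, some distribution with $B=2$ and $\sigma=1$ gives $\min_kd(h_k,f)=0$ and $d(h_\ell,f)\ge1/71$ with probability at least $0.4$.*

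**Proof:** Let $q\ge100t^2$ be prime and let $x$ be uniform on $\mathbb F_q$. Put $\psi(z)=z/q$ for $z\in\{0,\dots,q-1\}$. Draw a fair bit $c$, and let $g(x)$ be $cx^t$ plus a uniformly random polynomial of degree below $t$. Set $y=\psi(g(x))\pm1$ with a fair sign, so that $f=\psi\circ g$.

Each label determines $g(x_i)$. When the inputs are distinct, let $h_k$, for $k\in\{0,1\}$, be $\psi$ composed with the unique interpolating polynomial of the form $kx^t+(\text{lower terms})$. Otherwise let $h_k=0$. Given distinct inputs, $h_c=f$ and the labels are independent of $c$. So any procedure chooses $h_{1-c}$ with conditional probability $1/2$.

The two interpolants differ by $\Pi(x)=\prod_i(x-x_i)$. Hence $|h_0(x)-h_1(x)|$ is at least the distance from $\Pi(x)/q$ to the integers. For fixed $x$, the residue $\Pi(x)$ is zero with probability at most $t/q$, and is otherwise uniform on the nonzero residues. That distance is therefore below $1/50$ with probability at most $0.05$.

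By Markov's inequality, with probability at least $0.9$ the distance is at least $1/50$ for at least half of all $x$. The inputs are distinct with probability at least $0.995$. Both events depend only on the inputs, and together they give $d(h_0,h_1)^2\ge1/5000$. The stated outcome thus has probability above $0.4$ on average over $g$, and hence for some fixed $g$. □

## 6. Conclusion

For affine fitting rules in regression, unlabeled data replace the conditional factor 3 by a leading constant of 1. With noisy labels, the remainder matches, up to logarithms, the best possible for hypotheses that were fixed in advance.

The closest earlier guarantees are of three kinds. First, Chapelle, Vapnik, and Bengio (2002) and Kawakita and Takeuchi (2017) use unlabeled data to correct the training error of least squares. Their analyses concern expected risk and assume that residuals are independent of the design.

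Second, Dalalyan and Salmon (2012) and Bellec (2018) prove sharp oracle inequalities for aggregating affine estimators. They measure error at the training inputs, where erratic behavior off the sample is invisible.

Third, out-of-sample guarantees are known under structural assumptions. Arlot and Massart (2009) obtain a leading constant tending to one for histograms. Navarro and Saumard (2017) extend this to strongly localized bases, with remainder $O(\log^3(t)/t)$. Like us, they assume bounded labels and a lower bound on the noise. They also require polynomially many models, dimensions $O(t/\log^2t)$, and polynomially decaying bias. Hastie et al. (2022) and Misiakiewicz and Saeed (2024) analyze cross-validation for ridge regression under assumptions on the features.

These methods are practical, and those of the last two kinds need no unlabeled data. To our knowledge, however, no earlier result gives an out-of-sample bound like (7) or (9) for arbitrary affine rules and arbitrary input distributions. On the technical side, minimax linear weights are classical (Donoho, 1994), and Chen, Valiant, and Valiant (2020) developed them for known sampling processes. What we add is the high-moment bound of Proposition 2 and its extension to label-dependent fits in Proposition 4.

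Two questions remain open. REW solves convex programs indexed by all permutations of the data, and we do not know whether an efficient procedure can match it. For noise-free labels we obtain a remainder of order $t^{-1/4}$ up to logarithms, and we do not know whether $t^{-1/2}$ is attainable.
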